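# Combinatorial Bandits with Switching Costs: The Price of Correlated Arms under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player selects $I$ of $K$ base arms in each of $T$ rounds, sees only their total loss, and pays $\lambda$ for each arm it replaces. Dong and Tan (2024) placed the minimax regret between $\tilde\Omega((\lambda K)^{1/3}(TI)^{2/3})$ and $\tilde O((\lambda K)^{1/3}T^{2/3}I^{4/3})$. Their lower bound adds the same noise to all arms. We determine how much regret can be forced with any given amount of correlation. Suppose that the arms' loss sequences are independent given $H\le T$ shared bits, with arbitrary dependence over time. For $I\ge2$, $K\ge3I$, $\lambda\ge1$ and long horizons, the largest Bayes regret is
$$\tilde\Theta\Big((\lambda K)^{1/3}\big(I\,T^{2/3}+I^{4/3}(TH)^{1/3}\big)\Big).$$
The first term is attained by fully independent arms, and already exceeds the earlier lower bound by a factor $I^{1/3}$. The second is attained by hiding the advantage of the good arms in the timing of rare jumps. A batched algorithm that explores by single swaps matches both terms.

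**Index Terms:** combinatorial bandits, switching costs, bandit feedback, lower bounds, correlated losses

## I. Introduction

In a bandit problem with switching costs, a player repeatedly picks an arm, observes its loss, and is charged whenever its choice changes. Against an oblivious adversary, batching gives regret $\tilde O(K^{1/3}T^{2/3})$ for unit switching cost [2]. Cesa-Bianchi et al. [3] proved a $T^{2/3}$ lower bound for unbounded losses, and Dekel et al. [4] proved one for bounded losses using a multi-scale random walk. Gan [5] recently determined the exact logarithmic factor. All these lower bounds add one random process to every arm.

Dong and Tan [1] studied the combinatorial version, in which $I$ arms are played at once and each replaced arm costs $\lambda$. Under bandit feedback, their lower and upper bounds grow as $I^{2/3}$ and $I^{4/3}$. They introduced two loss sequences: one with identical noise on all arms (CIN), used for bandit feedback, and one with independent noise (CDN), used for semi-bandit feedback. This choice is known to matter without switching costs. There, Cohen et al. [6] used identical noise to gain a factor $\sqrt I$ over the independent-noise lower bound of Audibert et al. [7].

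We ask how far the bandit-feedback lower bound can be raised at these two extremes and at every level between them. Correlation is measured by the number $H$ of bits that the arms share, in the spirit of Wyner's common information [8]. The answer has three regimes.

- For $H\le T/I$, correlation does not help the adversary beyond logarithmic factors, and the regret is linear in $I$.
- For $T/I\le H\le T$, the regret grows as $H^{1/3}$.
- For $H\ge T$, it matches the upper bound of [1].

The middle regime needs a new construction. The obvious way to spend about $H$ bits is to apply identical noise during about $H$ rounds. By the upper bound of [1], this forces regret only $\tilde O((\lambda K)^{1/3}I^{4/3}H^{2/3})$, which falls short by a factor $(T/H)^{1/3}$. We instead let all losses jump at rare random times, with the good arms jumping a small fraction of a round later. A switch is then informative mainly when it coincides with a jump, and the player cannot foresee when that will happen.

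Our proofs use the random walk of [4] and a standard Assouad-type inequality. The algorithm combines batching [1], [2] with entropic mirror descent [7], and it subtracts a prediction from the feedback as in Rakhlin and Sridharan [9].

Section II states the results. Section III presents the two loss sequences and bounds the information they reveal. Section IV gives the algorithm. The Appendix completes the lower bound proofs.

## II. Problem Formulation and Main Results

Let $[n]=\{1,\dots,n\}$ and $\mathcal A=\{A\in\{0,1\}^K:\|A\|_1=I\}$. We identify $A\in\mathcal A$ with its set of base arms. Loss vectors $L_1,\dots,L_T\in[0,1]^K$ are drawn before the game. In round $t$, the player picks $A_t\in\mathcal A$ and observes only $X_t=\langle A_t,L_t\rangle$. The number of switches and the regret are
$$M=I+\frac12\sum_{t=2}^T\|A_t-A_{t-1}\|_1,\qquad R=\sum_{t=1}^T\langle A_t,L_t\rangle+\lambda M-\min_{A\in\mathcal A}\sum_{t=1}^T\langle A,L_t\rangle .$$
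With $A_0=0$, we have $\sum_{t\ge1}\|A_t-A_{t-1}\|_1\le2M$.

A random loss sequence *uses $H$ shared bits* if there is a random variable $Z$, taking at most $2^H$ values, such that the $K$ sequences $(L_{t,i})_{t\in[T]}$ are independent given $Z$. Dependence over time within an arm is unrestricted. The player knows the law of $(Z,L_{1:T})$ but does not observe $Z$. Define
$$R^*_\lambda(H)=\sup_{L_{1:T}\text{ using }H\text{ shared bits}}\ \inf_{\text{policies}}\ \mathbb E[R].$$
This is the best lower bound on the minimax regret that Yao's principle can give with such sequences.

Throughout, we assume $\lambda\ge1$, $I\ge2$ and $K\ge3I$, and write $w=\lfloor\log_2T\rfloor+1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The first theorem concerns independent arms.

**Theorem 1.** If $T\ge\lambda K$, then
$$R_\lambda^*(0)=\Omega\left(\frac{(\lambda K)^{1/3}\,I\,T^{2/3}}{\log T}\right).$$

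The other two theorems assume
$$T\ge\max\{T_0,(\lambda K)^{17}\},\tag{1}$$
where $T_0$ is a sufficiently large absolute constant. The exponent has not been optimized. We write $o(1)$ for quantities that tend to zero as $T\to\infty$, uniformly under (1).

**Theorem 2.** If (1) holds and $T/I\le H\le T$, then
$$R_\lambda^*(H)=\Omega\left(\frac{(\lambda K)^{1/3}I^{4/3}(TH)^{1/3}}{(\log T)^{2/3}}\right).$$

**Theorem 3.** If (1) holds, then for every $H\ge0$,
$$R_\lambda^*(H)=O\Big(\big(\lambda K\ln\tfrac KI\big)^{1/3}\,I\,T^{1/3}\big(T+I\min\{H,T\}\big)^{1/3}\Big).$$

Since $R^*_\lambda(H)$ is nondecreasing in $H$, the three theorems determine it up to logarithmic factors for all $H$. Table I compares them with the earlier bounds.

**Table I.** Bounds divided by $(\lambda K)^{1/3}T^{2/3}$, omitting logarithmic factors.

| | lower bound | upper bound |
|---|---|---|
| unrestricted losses [1] | $I^{2/3}$ | $I^{4/3}$ |
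| $0\le H\le T/I$ | $I$ | $I$ |
| $T/I\le H\le T$ | $I^{4/3}(H/T)^{1/3}$ | $I^{4/3}(H/T)^{1/3}$ |
| $H\ge T$ | $I^{4/3}$ | $I^{4/3}$ |

## III. Lower Bound Analysis

The law of the losses is fixed, so it suffices to consider deterministic policies. Both proofs use the following tools.

*Random walks.* Let $\rho(t)=t-2^{i}$, where $2^{i}$ is the largest power of two dividing $t$. A *walk with step variance $v$*, of length at most $T$, is defined by $V_0=0$ and $V_t=V_{\rho(t)}+\xi_t$, with independent $\xi_t\sim N(0,v)$.

By [4, Lemma 2], each $V_t$ is a sum of at most $w$ steps, and each $s$ satisfies $\rho(t)<s\le t$ for at most $w$ indices $t$. Hence $\operatorname{Var}(V_t)\le wv$, and there are at most $w$ *roots*, meaning indices with $\rho(t)=0$. The triangle inequality also gives, for any vectors $x_t$,
$$\sum_t\|x_t-x_{\rho(t)}\|_1\le w\sum_t\|x_t-x_{t-1}\|_1 .\tag{2}$$
If roots are omitted on the left, the term $t=1$ may be omitted on the right.

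*Clipping.* Put $\sigma=1/(64w)$. Each loss below contains a term $\bar W_{t,i}$, obtained by clipping a centered Gaussian $W_{t,i}$ of variance at most $w\sigma^2$ to $[-\frac1{16},\frac1{16}]$. In the *Gaussian game*, the player is charged the same losses, but its feedback is computed with $W$ in place of $\bar W$. The policy is extended arbitrarily to all real feedback.

The two games coincide except with probability at most $2KTe^{-8w}\le2T^{-6}$. Since $|R|\le2\lambda IT\le 2T^2$ and $T\ge6$, their expected regrets differ by less than $0.01$. From now on, expectations refer to the Gaussian game unless stated otherwise.

*Planting.* The next lemma limits how often the player can hold good arms.

**Lemma 4.** Let $n\ge3m$, and let $\chi_1,\dots,\chi_n$ be independent Bernoulli variables with mean $p=m/(4n)$. Let $O$ be an observation, and let $D_j$ be the KL divergence of the law of $(\chi_{-j},O)$ given $\chi_j=0$ from its law given $\chi_j=1$. Put $D=\sum_jD_j$. Then $\mathbb E\min\{\|\chi\|_1,m\}\ge7m/32$. Moreover, any functions $f_j(O)\in[0,1]$ satisfy
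$$\mathbb E\sum_j\chi_jf_j\le\frac1{11}\mathbb E\sum_jf_j+\frac m4\sqrt{\frac D{2n}} .$$

*Proof.* For integers $x\ge0$, we have $(x-m)_+\le x(x-1)/(2m)$. Thus $\mathbb E\min\{\|\chi\|_1,m\}\ge m/4-m/32$. By Pinsker's inequality,
$$\mathbb E[\chi_jf_j]\le p\Big(\mathbb E[f_j\mid\chi_j=0]+\sqrt{D_j/2}\Big)\le\frac p{1-p}\mathbb Ef_j+p\sqrt{D_j/2}.$$
Sum over $j$, and use $p\le1/12$ and the Cauchy–Schwarz inequality. ∎

We will use that $\frac7{32}-\frac1{11}\ge\frac18$, and that $\mathbb E[Y\mid\chi_j=0]\le2\,\mathbb EY$ for $Y\ge0$.

### A. Proof of Theorem 1: Independent Arms

Giving every arm its own full-length walk, as in the CDN sequence, raises a difficulty. The noise no longer cancels in the regret, because the player can favor arms whose walks are currently low. (The regret identity in [1, Appendix B] omits this contribution, and we do not use it.)

We therefore put the long walks on *anchors*, which are too good to drop. The remaining arms carry walks that restart before they can be exploited.

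> **Algorithm 1: The Anchored Independent-Noise (AIN) loss sequence**
>
> *Step 1.* Set $a=\lfloor I/2\rfloor$, $m=I-a$, $n=K-a$, $b=\lfloor\lambda\rfloor$ and $\epsilon=(\lambda K/T)^{1/3}/(8w)$. The arms in $F=[a]$ are anchors, and the others are candidates. Divide the first $T'=b\lfloor T/b\rfloor$ rounds into blocks of length $b$.
>
> *Step 2.* For each anchor $i$, let $W_{\cdot,i}$ be a walk of length $T'$. For each candidate $i$, let $W_{\cdot,i}$ be a new walk of length $b$ in each block, and draw $\chi_i\sim\mathrm{Bernoulli}(m/4n)$. All walks have step variance $\sigma^2$, and all these objects are independent.
>
> *Step 3.* For $t\le T'$, set $L_{t,i}=\frac14+\bar W_{t,i}$ for anchors and $L_{t,i}=\frac34-\epsilon\chi_i+\bar W_{t,i}$ for candidates. All later losses are zero.

This sequence uses no shared bits. Note that $a\ge I/3$, $m\ge I/2$, $n\ge\max\{3m,K/2\}$ and $T'\ge T/2$. We discard the rounds after $T'$, which can only lower the regret, and set $\chi_i=0$ for anchors.

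Let $d_t=|F\setminus A_t|$ be the number of dropped anchors, and define the exploration cost
$$J=\sum_td_t+\lambda M .$$
The observation $O$ is the sequence of feedback.

**Lemma 5.** For the AIN sequence, $D\le\dfrac{126\,w\epsilon^2}{\sigma^2\lambda I}\,\mathbb EJ$.

*Proof.* For an action $A$ that drops $d$ anchors, define
$$\theta(A)=\frac d{m+d},\qquad u(A)=\frac1a\big(\mathbf 1_{A\cap F}+\theta(A)\mathbf 1_{A\setminus F}\big).$$
Since $|A\setminus F|=m+d$, we have $\langle A,u(A)\rangle=1$.

Fix a candidate $j$. Put $S^j_t=A_{t,j}u(A_t)$ and $S_0^j=0$. Let $\rho_i(t)$ be the parent of round $t$ in the walk of arm $i$, with $\rho_i(t)=0$ at roots, and let
$$h^j_{t,i}=S^j_{t,i}-S^j_{\rho_i(t),i}.$$
The vector $h_t^j$ is determined by the feedback before round $t$.

In the game with $\chi_j=0$, shift the mean of arm $i$'s step in round $t$ by $-\epsilon h^j_{t,i}$. This subtracts $\epsilon S^j_t$ from $W_t$, and hence $\epsilon A_{t,j}$ from the feedback. The feedback then has exactly the law that it has when $\chi_j=1$. Data processing and the chain rule give
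$$D_j\le\frac{\epsilon^2}{2\sigma^2}\mathbb E\Big[\sum_t\|h_t^j\|_2^2\ \Big|\ \chi_j=0\Big]\le\frac{\epsilon^2}{\sigma^2}\mathbb E\sum_t\|h^j_t\|_2^2 .\tag{3}$$

Consider actions $A,A'$ with $\Delta=\|A-A'\|_1$. We have $\|u(A)\|_2^2\le9/I$, and
$$(\theta(A)-\theta(A'))^2\le|\theta(A)-\theta(A')|\le\frac{\Delta}{2m}\le\frac\Delta I.$$
Hence $\|u(A)-u(A')\|_2^2\le2\Delta/a^2\le18\Delta/I^2$. There are $\Delta$ arms in exactly one of the two actions, and at most $I$ in both. Therefore
$$\sum_j\|A_ju(A)-A'_ju(A')\|_2^2\le\frac{27\Delta}I.\tag{4}$$

We split $\sum_{j,t,i}(h^j_{t,i})^2$ into three parts.

1. *Steps that are not roots.* Apply (2) and (4) to the anchors over the whole horizon, and to the candidates block by block. Each group contributes at most $54wM/I$.
2. *Roots of the anchors' walks.* Each of these rounds contributes at most $9$. Their total is at most $9w\le9wM/I$.
3. *Roots of the candidates' walks.* Such a round $t$ contributes at most $I\theta(A_t)^2(m+d_t)/a^2\le9d_t/I$. Moreover, $d_t$ is at most its average over the block plus the number of switches in the block. The total is therefore at most $(9w/I)(\sum_td_t/b+M)$.

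Since $b\ge\lambda/2$, the three parts sum to at most $126wJ/(\lambda I)$. Substituting into (3) proves the lemma. ∎

Appendix A derives Theorem 1 from Lemma 5.

### B. Proof of Theorem 2: Correlated Arms

Define the ramp
$$\psi(x)=\begin{cases}0,&x\le0,\\ \sin^2(\pi x),&0<x<\frac12,\\ 1,&x\ge\frac12.\end{cases}$$
Its derivative takes values in $[0,\pi]$, is $20$-Lipschitz, and is a function of $\psi(x)$.

> **Algorithm 2: The Delayed-Jump (DJ) loss sequence**
>
> *Step 1.* Set $\tau=\lceil4wT/H\rceil$, $P=\lfloor T/\tau\rfloor$ and $r=\big(\lambda KI\tau^2/(wT)\big)^{1/3}$. Divide the first $P\tau$ rounds into episodes of length $\tau$.
>
> *Step 2.* Independently draw a walk $V_{1:P}$ with step variance $1/w$, standard logistic variables $\zeta_{1:P}$, variables $\chi_j\sim\mathrm{Bernoulli}(I/4K)$, and variables $W_{t,j}\sim N(0,\sigma^2)$.
>
> *Step 3.* Let $U_k=\tau(V_k+\zeta_k)$. Let $U_k^c$ be $U_k$ clipped to $[-1,\tau]$, and let $\bar U_k$ be $U_k^c$ rounded down to a multiple of $r^2$.
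>
> *Step 4.* If $t$ is round $s\in[\tau]$ of episode $k$, set
> $$L_{t,j}=\tfrac14+\tfrac12\psi(s-\bar U_k-r\chi_j)+\bar W_{t,j}.$$
> All later losses are zero.

We again discard the final rounds. Since $T/I\le H\le T$,
$$4w\le\tau\le\frac{5wT}H\le5wI,\qquad T^{-1/3}\le r\le\Big(\frac{25w\lambda KI^3}T\Big)^{1/3}=o(1).\tag{5}$$
We may thus assume that $r\le1/5$ and $P\ge T/(2\tau)$. The arms are independent given $Z=\bar U_{1:P}$. Each $\bar U_k$ takes at most $T^4$ values, so the sequence uses $4wP\le H$ shared bits.

Let $q_t=\langle A_t,\chi\rangle/I$ be the fraction of good arms in $A_t$. The feedback in the Gaussian game is
$$\frac I4+\frac I2\Big[(1-q_t)\psi(s-\bar U_k)+q_t\psi(s-\bar U_k-r)\Big]+\nu_t,\tag{6}$$
where the $\nu_t$ are independent $N(0,I\sigma^2)$ variables, independent of $(\chi,U_{1:P})$. In the *ideal game*, the bracket is replaced by a single delayed ramp,
$$y_t=\psi(s-U_k-rq_t).$$

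**Lemma 6.** For every policy, the laws of $(\chi,U_{1:P},\text{feedback})$ in the Gaussian and ideal games are at total variation distance $o(1)$.

*Proof.* Replacing $U_k$ by $U_k^c$ does not change $y_t$. Call round $s$ of episode $k$ *active* if $s-U_k^c\in(-r^2,\frac12+r)$. Each episode has at most one active round. In every other round, $y_t$ and the bracket in (6) are both $0$ or both $1$.

In an active round, interpolation changes the bracket by at most $20r^2/8$, and rounding changes it by at most $\pi r^2$. The two feedback means therefore differ by at most $3Ir^2$. Condition on $(\chi,U_{1:P})$ and apply the chain rule. By (5) and (1), the KL divergence is at most
$$P\,\frac{9I^2r^4}{2I\sigma^2}=O(w\lambda KI^2\tau r)=O\Big(\big(w^7(\lambda K)^{16}/T\big)^{1/3}\Big)=o(1).$$
Pinsker's inequality completes the proof. ∎

We next bound the information available in the ideal game. Let $A^{(k)}$ be the first action of episode $k$, and set
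$$O_k=\tau V_k+\frac rI\langle A^{(k)},\chi\rangle .$$
The observation $O$ consists of all the $\nu_t$, $y_t$ and $O_k$. It determines the feedback and the actions.

**Lemma 7.** In the ideal game, $D\le\dfrac{140\,wr^2}{\tau I^2}\,\mathbb EM$.

*Proof.* Fix $j$, $\chi_{-j}$ and all the $\nu_t$. Let $M_j=\sum_t|A_{t,j}-A_{t-1,j}|$, so that $\sum_jM_j\le2M$. We apply the chain rule, revealing in each episode first $O_k$ and then the values $y_t$.

*The variables $O_k$.* Set $O_0=0$ and $A^{(0)}=0$. Given the past, $O_k$ is Gaussian with variance $\tau^2/w$ and mean
$$O_{\rho(k)}+\frac rI\big\langle A^{(k)}-A^{(\rho(k))},\chi\big\rangle .$$
By (2), these variables contribute to $D_j$ at most
$$\frac{w^2r^2}{2\tau^2I^2}\,\mathbb E[M_j\mid\chi_j=0].\tag{7}$$

*The rest of an episode.* Condition on the past and on $O_k$, and put $U'=O_k+\tau\zeta_k$. Its density $h$ does not depend on $\chi_j$. Because $\zeta_k$ is logistic,
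$$|(\ln h)'|\le\frac1\tau,\qquad h(x)\le\frac1\tau\Pr(U'\ge x).\tag{8}$$

Let $a_1,\dots,a_\tau$ be the actions that the policy would take if all the values $y$ in this episode were zero. Put $e_s=(r/I)\langle a_s-a_1,\chi\rangle$. Up to and including the first nonzero value, the value in round $s$ is $\psi(s-e_s-U')$. All later values equal $1$ whatever the policy does, because the argument of $\psi$ grows by at least $1-r$ per round.

There are thus four kinds of outcome.

1. If $U'\le\frac12$, all values are $1$.
2. If $v=U'+e_s\in(s-\frac12,s)$ for some $s$, the outcome is $(s,v)$, with density $h(v-e_s)$.
3. If $U'\in C_s=[s-e_s,\ s+\frac12-e_{s+1}]$ for some $s<\tau$, the values pass directly from $0$ in round $s$ to $1$ in round $s+1$.
4. If $U'\ge\tau-e_\tau$, all values are $0$.

Changing $\chi_j$ from $0$ to $1$ adds $\Delta_s=(r/I)(a_{s,j}-a_{1,j})$ to $e_s$. Let $\Lambda$ be the log-likelihood ratio of the outcome, with $\chi_j=1$ in the numerator. In case 1, $\Lambda=0$. By (8), $|\Lambda|\le|\Delta_s|/\tau$ in case 2, and $|\Lambda|\le|\Delta_\tau|/\tau$ in case 4.

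In case 3, the probability is the length of $C_s$ times the average of $h$ over $C_s$. This length is at least $1/4$ under both hypotheses. Hence
$$|\Lambda|\le4|\Delta_{s+1}-\Delta_s|+\frac{\max\{|\Delta_s|,|\Delta_{s+1}|\}}\tau .$$

In all cases $|\Lambda|\le1$. The conditional KL divergence is therefore $\mathbb E[e^\Lambda-1-\Lambda]\le\mathbb E\Lambda^2$, with expectations taken under $\chi_j=0$.

Let $M_{j,k}$ count the times that arm $j$ enters or leaves the action within the episode. Each bound on $|\Lambda|$ involves only actions that are actually played on that outcome. Consequently,
$$\mathbb E\Lambda^2\le\frac{r^2}{I^2}\Big(32\sum_{s<\tau}|a_{s+1,j}-a_{s,j}|\Pr(U'\in C_s)+\frac2{\tau^2}\mathbb EM_{j,k}\Big).$$
By (8), $\Pr(U'\in C_s)\le\Pr(U'\ge s-e_s)/\tau$. On the event $U'\ge s-e_s$, the player does move from $a_s$ to $a_{s+1}$. The sum over $s$ is thus at most $\mathbb EM_{j,k}/\tau$, and
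$$\mathbb E\Lambda^2\le\frac{34r^2}{\tau I^2}\mathbb EM_{j,k}.$$

Summing over episodes, adding (7), and using $\tau\ge4w$, we obtain
$$D_j\le\frac{35wr^2}{\tau I^2}\mathbb E[M_j\mid\chi_j=0].$$
Summing over $j$ proves the lemma. ∎

Appendix B derives Theorem 2 from Lemmas 6 and 7.

## IV. Algorithm for Bandit Feedback

The algorithm holds a base action throughout each batch and learns to predict its total loss. It occasionally swaps one arm for one round and compares the feedback with the prediction.

For a fixed action, independence bounds the variance of the feedback given $Z$ by $I$. The base action, however, depends on past losses and may be correlated with present ones. The next lemma handles all actions at once. In it, $\mathbb R^B$ has the normalized inner product $\frac1B\sum_tv(t)v'(t)$.

**Lemma 8.** Let $v_1,\dots,v_K\in\mathbb R^B$ be independent centered random vectors of norm at most $1$. There is a set $\mathcal N\subset\mathbb R^B$, depending only on their laws, with $|\mathcal N|\le(3I)^{K^2}$ and
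$$\mathbb E\max_{A\in\mathcal A}\ \min_{\phi\in\mathcal N}\Big\|\sum_{i\in A}v_i-\phi\Big\|^2\le3I .$$

*Proof.* The sum of the covariance operators has trace at most $K$. Let $\Pi$ project onto its top $\min\{K^2,B\}$ eigenvectors. Put $v_i'=v_i-\Pi v_i$, with covariance operator $\Sigma_i$. The eigenvalues of $\Sigma=\sum_i\Sigma_i$ are at most $1/K$, so independence gives
$$\mathbb E\sum_{i\ne j}\langle v_i',v_j'\rangle^2=\sum_{i\ne j}\operatorname{tr}(\Sigma_i\Sigma_j)\le\operatorname{tr}(\Sigma^2)\le1 .$$
For every $A\in\mathcal A$, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_{i\in A}v_i'\Big\|^2\le I+I\Big(\sum_{i\ne j}\langle v_i',v_j'\rangle^2\Big)^{1/2}.$$
The right side does not depend on $A$ and has mean at most $2I$.

Take $\mathcal N$ to be a $1$-net, of size at most $(2I+1)^{K^2}$, of the ball of radius $I$ in the range of $\Pi$. By orthogonality, the expectation in the lemma is at most $2I+1$. ∎

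Define the parameters
$$\Gamma=\ln\frac KI,\qquad\bar{\mathcal V}=40I\big(T+I\min\{H,T\}\big),\qquad g=\Big\lceil\Big(\frac{\lambda^2T^2}{I^2K\Gamma\bar{\mathcal V}}\Big)^{1/3}\Big\rceil,\qquad\eta=\sqrt{\frac{\Gamma}{gK\bar{\mathcal V}}}.$$
There are $N=\lceil T/B\rceil$ batches of length $B=Ig$, with the last one padded by zero losses. Each batch consists of $I$ *slots* of length $g$. We have $\Omega(T^{1/3}K^{-2})\le g\le2\lambda T^{1/3}$, so (1) implies
$$NB\le2T,\qquad g\ge2K^2\ln(3I),\qquad4\eta gKI^2\le1 .\tag{9}$$

Let $\mu^z_t=\mathbb E[L_t\mid Z=z]$. Let $\mathcal N_{z,n}$ be the set that Lemma 8 provides, under $Z=z$, for the vectors $(L_{t,i}-\mu^z_{t,i})_{t\in\text{batch }n}$.

An *expert* is a tuple $(z,\phi_1,\dots,\phi_N)$ with $\phi_n\in\mathcal N_{z,n}$. In round $t$ of batch $n$, with base action $A(n)$, it predicts $\langle A(n),\mu_t^z\rangle+\phi_n(t)$, clipped to $[0,I]$. Let $\hat X_t$ be the exponentially weighted average of these predictions under squared loss, with learning rate $1/(2I^2)$. By [10, Theorem 3.2], on every outcome sequence in $[0,I]$, its total squared error exceeds that of the best expert by at most $2I^2\ln(\text{number of experts})$.

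> **Algorithm 3: Batched-Swap**
>
> Set $x_1=(I/K)\mathbf 1$. For $n=1,\dots,N$:
>
> (a) Draw $A(n)\in\mathcal A$ with mean $x_n$. Fix arms $j_0\in A(n)$ and $i_0\notin A(n)$.
>
> (b) For $i\notin A(n)$, set $A_i^+=A(n)-\mathbf e_{j_0}+\mathbf e_i$ and $A_i^-=A(n)$. For $i\in A(n)$, set $A_i^+=A(n)-\mathbf e_{j_0}+\mathbf e_{i_0}$ and $A_i^-=A(n)-\mathbf e_i+\mathbf e_{i_0}$.
>
> (c) In each slot, independently and uniformly draw $s\in[2g]$, $i\in[K]$ and a sign $\varsigma$. Play $A(n)$ throughout the slot, except that if $s\le g$, play $A_i^\varsigma$ in its $s$-th round. If this *probe* occurs in round $t$, it produces the vector $4gK\varsigma(X_t-\hat X_t)\mathbf e_i$.
>
> (d) Let $\hat l(n)$ be the sum of the vectors produced in the batch. Let $x_{n+1}$ be the relative-entropy projection of $(x_{n,i}e^{-\eta\hat l(n)_i})_{i\in[K]}$ onto the convex hull of $\mathcal A$.

*Proof of Theorem 3.* We first bound the prediction error. Put
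$$\beta_t=\langle A(n),L_t\rangle-\hat X_t,\qquad\mathcal V=\mathbb E\sum_t(|\beta_t|+1)^2 .$$
Every played action is within one swap of $A(n)$, so $|X_t-\langle A(n),L_t\rangle|\le1$. Compare with the expert that has $z=Z$ and the best $\phi_n$ in each batch. Lemma 8 and (9) give
$$\mathbb E\sum_t(X_t-\hat X_t)^2\le(6I+2)NB+2I^2\big(H+NK^2\ln(3I)\big)\le16IT+2I^2H .$$
Hence $\mathcal V\le40IT+4I^2H$. We also have $\mathcal V\le2T(I+1)^2$. Together these give $\mathcal V\le\bar{\mathcal V}$.

Next we examine the estimates. Condition on $L_{1:T}$, $A(n)$ and the history before a slot. We have $A_i^+-A_i^-=\mathbf e_i-\mathbf e_{j_0}$, and the prediction at a probe does not depend on $(i,\varsigma)$. Coordinate $i$ of the vector produced in the slot therefore has mean $\sum_{t\in\text{slot}}(L_{t,i}-L_{t,j_0})$.

Let $\beta_t^0$ be the value of $\beta_t$ when the slot has no probe. At a probe, $\beta_t=\beta_t^0$. The second moment of coordinate $i$ is thus at most
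$$8gK\sum_{t\in\text{slot}}(|\beta_t^0|+1)^2\le16gK\,\mathbb E\sum_{t\in\text{slot}}(|\beta_t|+1)^2,$$
because the slot has no probe with probability $1/2$. Within a batch, the centered slot vectors are martingale differences, and the means sum to at most $B$ in absolute value in each coordinate. Since $\|x_n\|_1=I$,
$$\mathbb E\sum_{n,i}x_{n,i}\hat l(n)_i^2\le I\big(NB^2+16gK\mathcal V\big)\le17IgK\bar{\mathcal V}.\tag{10}$$

By (9), $\eta|\hat l(n)_i|\le1$. Let $\mathrm{KL}$ denote the unnormalized relative entropy. The Pythagorean inequality and the bound $e^{-x}\le1-x+x^2$ for $|x|\le1$ give, for every $A\in\mathcal A$,
$$\mathrm{KL}(A\|x_{n+1})-\mathrm{KL}(A\|x_n)\le\eta\langle A-x_n,\hat l(n)\rangle+\eta^2\sum_ix_{n,i}\hat l(n)_i^2 .$$
Sum over $n$ and use $\mathrm{KL}(A\|x_1)=I\Gamma$. Take $A$ to be the best action for $L_{1:T}$, and take expectations. The offsets $L_{t,j_0}$ cancel, because $\langle A-x_n,\mathbf 1\rangle=0$. By (10), the expected loss of the base actions exceeds that of $A$ by at most $I\Gamma/\eta+17\eta IgK\bar{\mathcal V}$.

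Each batch adds at most $3I$ switches and at most $I$ units of loss from probes. Therefore
$$\mathbb ER\le18I\sqrt{\Gamma gK\bar{\mathcal V}}+\frac{8\lambda T}g=O\big((\lambda I^2K\Gamma T\bar{\mathcal V})^{1/3}\big),$$
which is the stated bound. ∎

## V. Conclusion

We determined, up to logarithmic factors, how the regret under bandit feedback depends on the randomness shared among base arms. Independent arms force regret of order $(\lambda K)^{1/3}IT^{2/3}$. Shared bits begin to matter at about one bit per $I$ rounds, and at one bit per round they force the rate achieved by Batched-Exp2 in [1].

Theorems 2 and 3 require a long horizon, and all the results assume $\lambda\ge1$. The predictor in Algorithm 3 is not computationally efficient. Shorter horizons and small switching costs remain open.

## Appendix

### A. Completion of the Proof of Theorem 1

Let $A^\chi$ consist of the anchors and $m$ candidates, chosen from $\chi$ alone so as to include as many good candidates as possible. Then
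$$\begin{aligned}\langle A_t-A^\chi,L_t\rangle={}&\frac{d_t}2-\sum_{i\in F\setminus A_t}\bar W_{t,i}+\sum_{i\in A_t\setminus F}\bar W_{t,i}-\sum_{i\in A^\chi\setminus F}\bar W_{t,i}\\&+\epsilon\big(\min\{\|\chi\|_1,m\}-\langle A_t,\chi\rangle\big).\end{aligned}$$
The first two terms total at least $7d_t/16$, and the fourth has mean zero.

For the third term, the first action of a block is independent of the candidates' noise in that block. Replacing $A_t$ by that action gives a term of mean zero. The replacement changes the term by at most $1/8$ times the number of switches in the block. Summed over all rounds, the third term thus has mean at least $-\lambda\mathbb EM/8$.

Define
$$G=\sum_t\big(\min\{\|\chi\|_1,m\}+d_t-\langle A_t,\chi\rangle\big).$$
Since $A_t$ contains $m+d_t$ candidates, $G\ge0$. Using $\epsilon\le1/8$, the expected regret in the original game is at least
$$\frac5{16}\mathbb E\sum_td_t+\frac78\lambda\mathbb EM+\epsilon\mathbb EG-0.01\ \ge\ \frac14\mathbb EJ+\epsilon\mathbb EG .$$

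Apply Lemma 4 with $f_j=\frac1{T'}\sum_tA_{t,j}$, for which $\sum_jf_j=m+\frac1{T'}\sum_td_t$. This gives
$$\mathbb EG\ge mT'\Big(\frac18-\frac14\sqrt{\frac D{2n}}\Big).$$
If $D\le n/8$, then $\mathbb EG\ge mT'/16\ge IT/64$. Otherwise, Lemma 5 gives $\mathbb EJ=\Omega(\lambda KI/(w^3\epsilon^2))$. With the value of $\epsilon$ in Algorithm 1, both cases give regret $\Omega((\lambda K)^{1/3}IT^{2/3}/w)$. ∎

### B. Completion of the Proof of Theorem 2

In round $t$, a good arm has the advantage
$$\delta_t=\tfrac12\big[\psi(s-\bar U_k)-\psi(s-\bar U_k-r)\big]\in[0,2r].$$
This is independent of $\chi$ and vanishes outside the active rounds. The noise $\bar W_t$ is centered and independent of $(A_t,\chi)$. Comparing with an action that contains as many good arms as possible, we get $\mathbb ER\ge\mathbb EQ$, where
$$Q=\lambda M+G,\qquad G=\sum_t\delta_t\big(\min\{\|\chi\|_1,I\}-\langle A_t,\chi\rangle\big).$$
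Put $Q_0=2rIP$. Then $0\le G\le Q_0$, and (5) gives
$$Q_0=\Theta\Big(\frac{rIT}\tau\Big)=\Omega\Big(\frac{(\lambda K)^{1/3}I^{4/3}(TH)^{1/3}}{w^{2/3}}\Big).$$
By (1), $Q_0\ge\lambda I$ and $1/Q_0=o(1)$. It therefore suffices to show that $\mathbb EQ=\Omega(Q_0)$.

As in [4], freeze the policy just before its switching cost would exceed $Q_0$. If freezing occurs, the old value of $Q$ exceeds $Q_0$ and the new value is at most $2Q_0$. At the price of a factor two, we may thus assume that $Q\le2Q_0$ for all feedback. By Lemma 6, passing to the ideal game then changes $\mathbb EQ$ by $o(Q_0)$. We work in that game from now on.

Let $\omega_t=\psi'(s-U_k-rq_t)$. This is a function of $y_t$ and vanishes outside the active rounds. Replacing $U_k$ by $U_k^c$ does not change it. Since $\psi'$ is $20$-Lipschitz,
$$|\delta_t-r\omega_t/2|\le20r^2 .\tag{11}$$
Apply Lemma 4 with $m=I$, $n=K$ and $f_j=\frac1{\pi P}\sum_t\omega_tA_{t,j}\in[0,1]$. Using (11) to pass between $\delta_t$ and $\omega_t$, we obtain
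$$\mathbb EG\ge\frac I8\,\mathbb E\sum_t\delta_t-rIP\Big(\sqrt{D/K}+40r\Big).\tag{12}$$

It remains to bound $\mathbb E\sum_t\delta_t$ from below. Since $\operatorname{Var}(V_k)\le1$, the density of $V_k+\zeta_k$ is at least an absolute constant $c>0$ on $[0,1]$. Since $\int\psi'=1$, it follows that $\mathbb E\psi'(s-U_k)\ge c/\tau$ for each $s\in[\tau]$. Inequality (11) also holds with $q_t$ replaced by $0$, and the two quantities again agree outside the active round. Thus
$$\mathbb E\sum_t\delta_t\ge P\Big(\frac{cr}2-20r^2\Big).$$

Because $r=o(1)$, (12) shows that there is an absolute constant $c'>0$ for which $D\le c'K$ implies $\mathbb EG=\Omega(Q_0)$. If instead $D>c'K$, then Lemma 7 and the definition of $r$ give
$$\lambda\mathbb EM=\Omega\Big(\frac{\lambda K\tau I^2}{wr^2}\Big)=\Omega\Big(\frac{rIT}\tau\Big)=\Omega(Q_0).$$
In both cases $\mathbb EQ=\Omega(Q_0)$. ∎

## References

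[1] Y. Dong and V. Y. F. Tan, "Adversarial combinatorial bandits with switching costs," *IEEE Trans. Inf. Theory*, 2024. arXiv:2404.01883.

[2] R. Arora, O. Dekel, and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," in *Proc. ICML*, 2012.

[3] N. Cesa-Bianchi, O. Dekel, and O. Shamir, "Online learning with switching costs and other adaptive adversaries," in *Proc. NeurIPS*, 2013.

[4] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," in *Proc. STOC*, 2014.

[5] C. Gan, "Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret," arXiv:2611.29438, 2026.

[6] A. Cohen, T. Hazan, and T. Koren, "Tight bounds for bandit combinatorial optimization," in *Proc. COLT*, 2017.

[7] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Regret in online combinatorial optimization," *Math. Oper. Res.*, vol. 39, no. 1, 2014.

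[8] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, 1975.

[9] A. Rakhlin and K. Sridharan, "Online learning with predictable sequences," in *Proc. COLT*, 2013.

[10] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.
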